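# HOW GOOD IS THE NEWTON GAIN IN STOCHASTIC APPROXIMATION OF MINIMA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At their optimal rate, Kiefer–Wolfowitz-type procedures usually have an asymptotic bias. Averaging, or equivalently the inverse Hessian as gain, is known to keep the asymptotic mean squared error below four times that of the best scalar gain. We show that no such factor exists against matrix gains. Under martingale noise, and given consistency, we determine all limit distributions produced by stable constant gain matrices. Matrix-weighted means produce the same limits. For smoothness order $p\ge3$, dimension $d\ge5(p-1)$, and isotropic limit covariance, a gain adapted to a nonzero bias improves on averaging by an explicit factor of order $d^{1/p}$, and no bounded, stable, deterministic sequence of gains does better. For general Hessians we find the order of the improvement. We also treat an unknown bias under isotropic noise. Weighted averaging is then minimax among those sequences if the error is measured by the gradient. For the Euclidean error, averaged over an isotropic bias, the Newton gain is locally optimal among constant gains if the condition number $\chi$ of the Hessian satisfies $\chi+1/\chi<p+1$, and it is not if $\chi+1/\chi>p+1$.

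**Key words.** stochastic approximation, Kiefer–Wolfowitz procedure, gain matrix, weighted averaging, asymptotic bias, information inequality

**AMS subject classifications.** Primary, 62L20; Secondary, 60F05, 93E20

## 1. Introduction.

Let $f:\mathbb R^d\to\mathbb R$ be a regression function which is $p$-times differentiable at its minimizer $\vartheta$ and has the Hessian $A$ there. We study the recursion

$$X_{n+1}=X_n-n^{-1}M_nY_n, \tag{1.1}$$

where $M_n$ is a $d\times d$ gain matrix and $Y_n$ estimates $\nabla f(X_n)$ from noisy function values taken with span $cn^{-1/(2p)}$. Examples are the estimates of Kiefer and Wolfowitz [8], Fabian [5], and Spall [14]. The error is of order $n^{-(p-1)/(2p)}$, and its normal limit is usually not centered. The second moment of this limit is called the asymptotic mean squared error (AMSE).

In the Robbins–Monro problem the Newton gain $A^{-1}$ is optimal (Wei [17]), and averaging reproduces its limit distribution (Ruppert [13], Polyak and Juditsky [11]). For minima, Dippon and Renz [4] proved that weighted means of a recursion with larger steps reproduce the limits of Fabian's Newton-type procedure [6]. They also proved that the AMSE of the arithmetic mean is less than $(2p/(p+1))^2<4$ times that of any scalar gain. This bound is a standard argument for second-order methods; see Spall [15], and Prashanth et al. [12] for comparisons built on the Newton gain. In [4, section 5] it is noted that $A^{-1}$ is not the best matrix. The functional to be minimized is written down there, but it is not analyzed.

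We ask whether the factor four, or any other constant, also protects averaging against matrix gains. The answer is no, and the size of the loss depends on what is known about the bias.

Suppose first that the gain may depend on the bias. We describe all limits attainable by constant gains (Theorem 3.2), and the best one comes from a rank-one modification of a multiple of $A^{-1}$. For $p=3$, isotropic limit covariance, and $d\ge10$, it divides the AMSE of optimally tuned averaging by exactly

$$\frac9{16}\left(\frac{d^2}{d-2}\right)^{1/3}.$$

No bounded, stable, deterministic sequence of gains does better (Theorem 4.1). For general Hessians we obtain the order of the factor, which is unbounded already for $d=2$ (Theorem 4.2).

Suppose next that the gain may not depend on the bias and that the noise is isotropic. If the error is measured by the gradient, weighted averaging is exactly minimax over balls of biases, among the same sequences (Theorem 5.1). For the Euclidean error and an isotropically distributed bias, the Newton gain ceases to be locally optimal at an explicit condition number, which is $2+\sqrt3$ for $p=3$. As the condition number grows, it can be beaten by an arbitrarily large factor (Theorem 5.2).

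Dippon [3] extends the limit theorems of [4] to a large class of randomized gradient estimates. An and Huo [1] give conditions under which preconditioning before averaging leaves the limit covariance unchanged. Lam, Zhang, and Zhang [9] optimize scalar recursions for biased estimators, as well as scalar weights that depend on the horizon. I know of no earlier solution of the matrix problem, and of no lower bound for nonconvergent matrix gains in the presence of bias.

Two of our tools are borrowed. Parametrizing the solutions of a Stein equation by orthogonal matrices is familiar from covariance assignment (Collins and Skelton [2]). The bounds for sequences rest on the fact that processing data cannot increase Fisher information, which we apply to the minimizer and the size of the bias jointly (Lemma 7.1).

## 2. Notations.

We write $x^*$ for the transpose and $\|\cdot\|$ for the Euclidean and the operator norm. For symmetric matrices, $P\le Q$ means that $Q-P$ is positive semidefinite, and $P^+$ is the Moore–Penrose inverse. As in [4], an $O$- or $o$-relation holds *almost in $L^r$* if it holds in $L^r$ on events of probability arbitrarily close to one. The letter $C$ denotes varying constants.

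Throughout, $d\ge2$, $p\ge3$, and

$$\gamma=\frac1{2p},\qquad \beta=1-\frac1p,\qquad \kappa=\frac\beta2,$$

$$\omega_p=\Big(\frac p{p+1}\Big)^2\Big(\frac{p^2}{p^2-1}\Big)^{p-1},\qquad K_p=\omega_p\frac{(p-2)^{p-2}}{(p-1)^{p-1}}.$$

## 3. Gain matrices and matrix-weighted means.

We use the following conditions.

(A) The gradient estimate has the form
$$Y_n=A_n(X_n-\vartheta)-c^{p-1}n^{-\kappa}b_n-c^{-1}n^\gamma W_n,$$
where $A_n\to A$ and $b_n\to b$ a.s. The $W_n$ are martingale differences for a filtration $(\mathcal F_n)$, with $\sup_nE\|W_n\|^2<\infty$. Almost surely, $E(W_nW_n^*\mid\mathcal F_{n-1})\to S$ and $E(\|W_n\|^21_{[\|W_n\|^2\ge rn]}\mid\mathcal F_{n-1})\to0$ for all $r>0$. The matrices $A$ and $S$ are symmetric and positive definite, and $A,b,S$ depend neither on $c$ nor on the gains.

(B) $X_{n+1}=X_n-a_nY_n$ with $a_n=an^{-\alpha}$, $a>0$, and $0<\alpha<1$. Almost in $L^2$, we have $X_n-\vartheta=O(n^\gamma a_n^{1/2})$ and $A_n-A=o((na_n)^{-1/2})$.

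Consider Fabian's estimate ($p$ odd) or Spall's estimate ($p=3$), with centered i.i.d. observation errors of finite positive variance that are independent of the perturbations. Under the assumptions of [4, Theorems 3.2 and 4.2], the expansions in the proofs of those theorems yield (A) whenever $X_n\to\vartheta$ a.s. Here $S$ is a multiple of $I$, and $b$ is formed from the $p$th derivatives of $f$ at $\vartheta$. The same proofs establish (B) for $1/2+\gamma<\alpha<1$.

Put

$$v=A^{-1}b,\qquad \Gamma=\beta A^{-1}SA^{-1},\qquad H_n=M_nA,$$

$$\Phi_{n,k}=\Big(I-\frac{H_{n-1}}{n-1}\Big)\cdots\Big(I-\frac{H_k}k\Big),\qquad \Phi_{n,n}=I.$$

We refer to $H_n$ as the gain too. A deterministic sequence $(H_n)$ is *admissible* if it is bounded and $\|\Phi_{n,k}\|\le C(k/n)^{\kappa+\varepsilon}$ for some $\varepsilon>0$ and all $n\ge k\ge1$. For a constant $H$ this is the usual stability condition that all eigenvalues have real part greater than $\kappa$.

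For an admissible sequence the matrices

$$B_n=n^\kappa\sum_{k<n}k^{-1-\kappa}\Phi_{n,k+1}H_k,$$

$$Z_n=\frac{n^\beta}\beta\Big(\Phi_{n,1}\Gamma\Phi_{n,1}^*+\sum_{k<n}k^{-1-\beta}\Phi_{n,k+1}H_k\Gamma H_k^*\Phi_{n,k+1}^*\Big)$$

are bounded. The first term of $Z_n$ tends to zero and only serves to make $Z_n$ invertible. A limit point $(B,Z)$ of $(B_n,Z_n)$ is called a *limit pair*, and we write $m=Bv$.

PROPOSITION 3.1. (a) *Assume* (A) *for recursion* (1.1) *with an admissible sequence. Along every subsequence with $(B_n,Z_n)\to(B,Z)$,*

$$n^\kappa(X_n-\vartheta)\xrightarrow{\mathcal D}N(c^{p-1}m,\;c^{-2}Z).$$

(b) *The map $H\mapsto U=I-\beta H^{-1}$ takes the admissible constant gains bijectively onto the matrices of spectral radius less than one. The only limit pair of $H$ is*

$$B=2(I+U)^{-1},\qquad Z=\Gamma+UZU^*=\sum_{k\ge0}U^k\Gamma U^{*k}. \tag{3.1}$$

(c) *Assume* (A) *and* (B), *and let $H$ be admissible. Then the matrix-weighted means*

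$$\widehat X_{n+1}=\widehat X_n-n^{-1}H(\widehat X_n-X_n)$$

*have the limit distribution given by* (a) *and* (b).

For constant gains, (a) is classical (Walk [16]). With $H=(1+\delta)I$, part (c) gives the limits of the weighted means $(1+\delta)n^{-1-\delta}\sum_{i\le n}i^\delta X_i$ of [4]. For a nonsymmetric gain, consistency of (1.1) has to be assumed. Part (c) avoids this assumption, since it needs only the ordinary recursion, to which [4, Propositions 3.1 and 4.1] apply.

THEOREM 3.2. *Let $m\in\mathbb R^d$, let $Z$ be symmetric, and put $u=2v-m$ and $P=Z-\Gamma$. Some admissible constant gain produces $m$ and $Z$ if and only if*

$$P\ge0,\qquad u\in\operatorname{range}P,\qquad u^*P^+u\le m^*Z^{-1}m, \tag{3.2}$$

*with equality in the last relation if $P$ is nonsingular. Every admissible constant gain can be replaced by one with $\operatorname{rank}U\le1$, the same $m$, and a covariance $Z'\le Z$.*

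## 4. Gains adapted to the asymptotic bias.

Let $b\neq0$. The AMSE of an admissible sequence is the largest value of

$$c^{2p-2}\|m\|^2+c^{-2}\operatorname{tr}Z \tag{4.1}$$

over its limit pairs. The minimum of (4.1) in $c$ is $p(p-1)^{-\beta}\|m\|^{2/p}(\operatorname{tr}Z)^\beta$. Among the gains $U=sI$, this is smallest for $s=1/p$, that is, for $H=I$. Our benchmark is therefore the arithmetic mean, or the Newton gain, with its best $c$.

The *advantage* of a procedure is the AMSE of the benchmark divided by its own AMSE. By (3.1), the $p$th power of the advantage is at most

$$\omega_p\,\frac{4\|v\|^2}{\|m\|^2}\Big(\frac{\operatorname{tr}\Gamma}{\operatorname{tr}Z}\Big)^{p-1} \tag{4.2}$$

for each limit pair. Equality holds for a constant gain with its best $c$. Let $R$ be the supremum of the advantage over $c$ and the admissible constant gains. Let $R_{\rm seq}$ be the supremum over $c$ and all admissible sequences.

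THEOREM 4.1. *Let $b\ne0$ and $\Gamma=\lambda I$. With $y_0=(\sqrt5-1)/2$, define*

$$\varphi(y)=\begin{cases}\big(1+\sqrt{y/(1+y)}\,\big)^2,&0\le y\le y_0,\\ 2+y,&y\ge y_0.\end{cases}$$

(a) *Every admissible constant gain satisfies*

$$\|m\|^2\,\varphi(y)\ge4\|v\|^2,\qquad\text{where } y=\operatorname{tr}(Z-\Gamma)/\lambda .$$

*For each $y\ge0$, equality holds for a gain with $\operatorname{rank}U\le1$. Thus $R^p=\omega_p\max_{y\ge0}\varphi(y)(1+y/d)^{1-p}$.*

(b) *If $d\ge3p-4$, then*

$$R^p=K_p\,\frac{d^{p-1}}{(d-2)^{p-2}}.$$

(c) *If $d\ge5(p-1)$, then $R_{\rm seq}=R$.*

THEOREM 4.2. *Let $b\ne0$, let $\lambda_v=\min\{w^*\Gamma w:\|w\|=1,\ w\perp v\}$, and put $D=\operatorname{tr}\Gamma/\lambda_v$. Then*

$$3^{1-p}\omega_pD\le R^p\le R_{\rm seq}^p\le9\,\omega_pD .$$

*For fixed $p$, both $R^p/D$ and $R^p_{\rm seq}/D$ tend to $K_p$ as $\operatorname{tr}\Gamma/\|\Gamma\|\to\infty$, uniformly in $v$. The lower bounds are achieved by shears $H=\beta(I+U)$ with $\operatorname{rank}U=1$ and $U^2=0$.*

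Since $D\ge d-1$, the advantage is at least of order $d^{1/p}$ for every problem with $b\ne0$. For $A=\operatorname{diag}(1,\chi)$, $S=I$, and $b=(1,0)^*$, we have $D=1+\chi^2$. The shear removes most of the bias and adds noise in a single direction. The span can then be enlarged, which lowers the noise in all directions.

REMARK 4.3. (a) Measuring the error by $\|T(X_n-\vartheta)\|^2$, with $T$ invertible, amounts to replacing $v,\Gamma,H_n$ by $Tv$, $T\Gamma T^*$, $TH_nT^{-1}$. With $T=S^{-1/2}A$, Theorem 4.1 therefore applies to every Hessian.

(b) If $U$ is symmetric, as it is for a scalar gain $M=aI$, then $\|m\|>\|v\|$. By (4.2) the advantage is less than $(4\omega_p)^{1/p}$, which is $1.417\ldots$ for $p=3$. This is the sharp form of the bound $(2p/(p+1))^2$ in [4, (5.3)]. It is approached for $A=\operatorname{diag}(1,\chi)$, $S=I$, $v=(0,1)^*$, and $a=\beta$ as $\chi\to\infty$, because then $m\to v$ and $\operatorname{tr}Z/\operatorname{tr}\Gamma\to1$.

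## 5. Comparison of the procedures for an unknown bias and further comments.

In this section $S$ is a multiple of $I$. The gains and $c$ may depend on $A$ and $S$, but not on $b$.

THEOREM 5.1. *Let the error be measured by $\|A(X_n-\vartheta)\|^2$, and fix $c>0$ and $r>0$. Among all admissible sequences, the supremum of the AMSE over $\|b\|\le r$ is minimized by a constant gain $H=(1+\delta)I$, and hence by a scalar weighted mean. If $c$ is optimized as well, then $\delta=0$.*

For this loss, the improvement in Theorem 4.1 is thus entirely due to knowing the direction of $b$.

The Euclidean error behaves differently. We average the AMSE over a distribution of $b$ for which $Ebb^*$ is a positive multiple of $I$. Let $\overline R$ be the supremum of the resulting advantage over $c$ and the admissible constant gains. The benchmark is again $H=I$ with its best $c$.

Let $\chi$ be the condition number of $A$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Gamma$, which are proportional to those of $A^{-2}$, and put

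$$\iota=\sum_{i}\lambda_i\Big/\sum_{i}\sqrt{\lambda_i\lambda_{d+1-i}} .$$

THEOREM 5.2. (a) *Consider the averaged Euclidean AMSE, minimized in $c$, as a function of the constant gain. If $\chi+1/\chi<p+1$, then $H=I$ is a strict local minimizer. If $\chi+1/\chi>p+1$, then $H=I$ is a saddle point.*

(b) *In every dimension,*

$$3^{-p}\omega_p\,\iota\le\overline R^{\,p}\le2\,\omega_p\,\iota^2 .$$

*For $d=2$ we have $\iota=(\chi+1/\chi)/2$ and also $\overline R^{\,p}\le4\omega_p\iota$.*

So, for an unknown bias, averaging stays within a constant factor of the best constant gain over a family of Hessians if and only if $\iota$ is bounded on that family. In the plane the factor is of exact order $\chi^{1/p}$. The gain giving the lower bound couples each flat direction of $f$ with a steep one, and it uses the steep coordinate to estimate the bias of the flat one.

The scope of these results is as follows. We compare recursions (1.1) and the corresponding means for a fixed gradient estimate. Changing the design [4, condition (C2)], or using weights that depend on the horizon [9], reduces the bias by other means and lies outside this class. The gains are deterministic and depend on the problem, like the best scalar gain in [4], and we do not treat their estimation. Theorem 5.2(a) is a local statement, and for $d>2$ the gap between $\iota$ and $\iota^2$ remains open.

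## 6. Proofs.

*Proof of Proposition* 3.1. The weights $w_{n,k}=k^{-1}(k/n)^\varepsilon$, $k<n$, have bounded row sums and tend to zero for fixed $k$. By Toeplitz's lemma they transform null sequences into null sequences. The same holds with $2\varepsilon$ in place of $\varepsilon$. Put $\xi_n=X_n-\vartheta$, $M_k=H_kA^{-1}$, and

$$L_n=\sum_{k<n}k^{-1}\Phi_{n,k+1}M_k\big(c^{p-1}k^{-\kappa}b+c^{-1}k^\gamma W_k\big).$$

(a) The deterministic part of $n^\kappa L_n$ is $c^{p-1}B_nv$. The coefficient of $W_k$ in $n^\kappa L_n$ has norm at most $Ck^{-1/2}(k/n)^\varepsilon$. Hence $E\|L_n\|=O(n^{-\kappa})$. By (A) and Toeplitz's lemma, the sum of the conditional covariances is $c^{-2}Z_n+o(1)$ a.s., and the conditional Lindeberg condition holds. The martingale central limit theorem [7, Corollary 3.1] gives the asserted limit for $n^\kappa L_n$.

The difference $\Delta_n=\xi_n-L_n$ satisfies

$$\Delta_{n+1}=\Big(I-\frac{H_n}n\Big)\Delta_n+\frac{M_n}n\Big((A-A_n)(\Delta_n+L_n)+c^{p-1}n^{-\kappa}(b_n-b)\Big).$$

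By Egorov's theorem, $A_n$ and $b_n$ converge uniformly on an event $\Omega'$ of probability close to one. Fix a large $k_0$ and shrink $\Omega'$ slightly so that $\Delta_{k_0}$ is bounded on it. Then $e_n=n^\kappa E(\|\Delta_n\|1_{\Omega'})$ satisfies

$$e_n\le C(k_0/n)^\varepsilon e_{k_0}+\sum_{k_0\le k<n}w_{n,k}\,\eta_k\,(e_k+1),$$

with a null sequence $(\eta_k)$ that does not depend on $k_0$. For $k_0$ large enough, $\sum_{k\ge k_0} w_{n,k}\eta_k\le1/2$, so $(e_n)$ is bounded by induction. Toeplitz's lemma now gives $e_n\to0$. Thus $n^\kappa\Delta_n\to0$ in probability.

(b) A complex number $z$ has $\operatorname{re}z>\kappa$ if and only if $|1-\beta/z|<1$. This gives the bijection. Up to terms $O(n^{-2})$,

$$B_{n+1}-B_n=n^{-1}\big(H-(H-\kappa I)B_n\big),$$

$$Z_{n+1}-Z_n=n^{-1}\big(\beta^{-1}H\Gamma H^*-(H-\kappa I)Z_n-Z_n(H-\kappa I)^*\big).$$

The spectrum of $H-\kappa I$ lies in the open right half-plane, so both recursions converge to the zeros of their right-hand sides. Hence $B=(I-\kappa H^{-1})^{-1}=2(I+U)^{-1}$. Multiplying the equation for $Z$ by $\beta H^{-1}$ on the left and by $(H^*)^{-1}$ on the right gives $Z-UZU^*=\Gamma$.

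(c) We have $\widehat X_n-\vartheta=\Phi_{n,1}(\widehat X_1-\vartheta)+\sum_{k<n}k^{-1}\Phi_{n,k+1}H\xi_k$, and the first term is $o(n^{-\kappa})$. Into the sum we insert

$$A\xi_k=\frac{\xi_k-\xi_{k+1}}{a_k}+(A-A_k)\xi_k+c^{p-1}k^{-\kappa}b_k+c^{-1}k^\gamma W_k .$$

The last two terms contribute $L_n+o(n^{-\kappa})$ a.s. By (B), the second term is $o(k^{-\kappa})$ almost in $L^1$, so it contributes $o(n^{-\kappa})$ in probability.

The coefficient of $\xi_k-\xi_{k+1}$ is $O((k/n)^{\kappa+\varepsilon}/(ka_k))$, and its increments in $k$ obey the same bound with an extra factor $1/k$. Moreover, $\xi_k/(ka_k)=o(k^{-\kappa})$ almost in $L^1$ by (B). Summation by parts and Toeplitz's lemma show that this contribution is also $o(n^{-\kappa})$ in probability. ∎

*Proof of Theorem* 3.2. By (3.1), a gain produces $m$ and $Z$ exactly when

$$UZU^*=P,\qquad Um=u .$$

This forces $P\ge0$. Conversely, if $P\ge0$, every solution $U$ is admissible, because $Z>0$ and $Z-UZU^*=\Gamma>0$ imply that its spectral radius is less than one.

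By polar decomposition, the solutions of the first equation are $U=P^{1/2}OZ^{-1/2}$ with $O$ orthogonal. The second equation can therefore be met if and only if $P^{1/2}x=u$ has a solution with $\|x\|^2=m^*Z^{-1}m$. Solutions exist only for $u\in\operatorname{range}P$. Their squared norms then fill $[u^*P^+u,\infty)$ if $P$ is singular, and take the single value $u^*P^{-1}u$ otherwise. This proves the characterization.

For the last assertion, take $U=0$ if $u=0$. Otherwise let $P'=uu^*/(u^*P^+u)$. The Cauchy–Schwarz inequality gives $P'\le P$, and so

$$u^*P'^+u=u^*P^+u\le m^*Z^{-1}m\le m^*(\Gamma+P')^{-1}m .$$

Since $d\ge2$, the matrix $P'$ is singular. Thus $m$ and $Z'=\Gamma+P'$ are attainable, and the corresponding $U$ has rank one. ∎

*Proof of Theorem* 4.1. Dividing $Z$ and $\Gamma$ by $\lambda$, we may take $\Gamma=I$.

(a) If $y=0$, then $m=2v$. Let $y>0$. Since $\varphi$ is increasing, Theorem 3.2 allows us to assume $P=zz^*$ with $\|z\|^2=y$, and $u=tz$ with $t\ge0$. By homogeneity let $\|m\|=1$, and put $q=m^*z/\sqrt{1+y}$. Then $q^2\le y/(1+y)$, and (3.2) reads $t^2\le1-q^2$. From $2v=m+tz$ we get

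$$4\|v\|^2=1+2\sqrt{1+y}\;qt+yt^2 .$$

This is largest when $q=\sin\theta\ge0$ and $t=\cos\theta$. The quadratic form in $(q,t)$ has the eigenvalues $1+y$ and $-1$. As $\theta$ grows from zero, the form increases until it reaches its maximum $1+y$ at $q^2=1/(2+y)$.

This point is allowed if and only if $1/(2+y)\le y/(1+y)$, that is, $y\ge y_0$. Otherwise the maximum is taken at $q^2=y/(1+y)$ and $t^2=1/(1+y)$. In both cases the maximum of $4\|v\|^2$ is $\varphi(y)$, and $\varphi(y)\le2+y$.

The maximizing vectors $m$ and $z$ fit into a plane. Rotate them, and rescale $m$ and $t$, so that $m+tz$ equals the given vector $2v$. Theorem 3.2 then provides a gain attaining equality. The formula for $R$ follows from (4.2).

(b) The function $(2+y)(d+y)^{1-p}$ is maximal where $2+y=(d-2)/(p-2)$. If $d\ge3p-4$, this point has $y\ge1>y_0$, and substitution gives the assertion.

(c) Measure $m$ in units of $\|v\|$, so that $\|v\|=1$. Up to a factor depending only on the problem, (4.1) equals

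$$\mu^{-1/p}\big(\mu\|m\|^2+d+y\big),\qquad y=\operatorname{tr}(Z-I),$$

where $\mu$ is a fixed multiple of $c^{2p}$.

*First step: $\mu\ge\mu_1:=49/16$.* Put $j_0=1/(2\sqrt\mu)\le2/7$ and $s=1-j_0$, so that $s^2\ge1/2$. Lemma 7.1, applied to the pair of vectors $(v,sv)$, gives a limit pair such that $J=Z^{-1}$ satisfies

$$v^*Jv-j_0^2\le s\,v^*Jm\le s\|m\|\,\|Jv\| .$$

Since $I\le Z\le(1+y)I$, we have $(I-J)(J-(1+y)^{-1}I)\ge0$, as in the proof of Kantorovich's inequality. With $j=1/(2+y)\le1/2$, this implies $(1-j)\|Jv\|^2\le v^*Jv-j$. Consequently

$$j-j_0^2\le s\|m\|\,\|Jv\|-(1-j)\|Jv\|^2\le\frac{s^2\|m\|^2}{4(1-j)} .$$

Now $(1-j)(j-j_0^2)=s^2j-(j-j_0)^2$, so $\|m\|^2\ge4j-4(j-j_0)^2/s^2$. Using $4\mu=j_0^{-2}$ and $j\le s^2$, we obtain

$$\mu\|m\|^2+2+y\;\ge\;\frac2{j_0}+\frac{(j-j_0)^2}{j_0^2}\Big(\frac1j-\frac1{s^2}\Big)\;\ge\;4\sqrt\mu . \tag{6.1}$$

The constant gain from (a) with $y=2\sqrt\mu-2\ge3/2$ makes the left-hand side equal to $4\sqrt\mu$. So no sequence beats it at this value of $\mu$.

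*Second step: $\mu<\mu_1$.* The limit pair found above for $\mu_1$ satisfies

$$\mu\|m\|^2+y\ge\frac{\mu}{\mu_1}\big(\mu_1\|m\|^2+y\big)\ge\frac{5\mu}{\mu_1}$$

by (6.1). If $d\ge5(p-1)$, the function $\mu^{-1/p}(d+5\mu/\mu_1)$ decreases on $(0,\mu_1]$. Its value at $\mu_1$ is attained by a constant gain, by the first step. Hence $R_{\rm seq}\le R$. ∎

*Proof of Theorem* 4.2. Let $\|v\|=1$, $\tau=\operatorname{tr}\Gamma$, and $g=v^*\Gamma v\le\tau$.

*Upper bounds.* Lemma 7.1, applied to $(v,v)$, gives a limit pair with $P=Z-\Gamma\ge0$ and $v^*Z^{-1}m\ge v^*Z^{-1}v$. Put $w=Z^{-1}v/\|Z^{-1}v\|$ and $\eta=w^*v>0$. Then $\|m\|\ge w^*m\ge\eta$.

Write $w=\eta v+\sqrt{1-\eta^2}\,e$ with a unit vector $e\perp v$. Since $Zw$ is parallel to $v$, we have $e^*Zw=0$. With $y=\operatorname{tr}P$, the Cauchy–Schwarz inequality for $\Gamma$ and for $P$ gives

$$\sqrt{\eta^{-2}-1}=\frac{|e^*Zv|}{e^*Ze}\le\frac{\sqrt{g\,e^*\Gamma e}+\sqrt{y\,e^*Pe}}{e^*\Gamma e+e^*Pe}\le\frac{\sqrt g+\sqrt y/2}{\sqrt{\lambda_v}} .$$

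Thus $4/\|m\|^2\le4+(2\sqrt g+\sqrt y)^2/\lambda_v$. Setting $y=x\tau$ in (4.2), we find

$$R_{\rm seq}^p\le\omega_pD\,\sup_{x\ge0}\frac{4/D+\big(2\sqrt{g/\tau}+\sqrt x\big)^2}{(1+x)^{p-1}} .$$

Since $D\ge1$, the numerator is at most $9(1+x)$, which gives the bound $9\omega_pD$. If $\tau/\|\Gamma\|\to\infty$, then $1/D$ and $g/\tau$ tend to zero. The supremum then tends to $\max_x x(1+x)^{1-p}=K_p/\omega_p$.

*Lower bounds.* Let $e\perp v$ be a unit vector with $e^*\Gamma e=\lambda_v$, with its sign chosen so that $e^*\Gamma v\le0$. For $x>0$ put $F=1+xD$ and

$$w=F^{-1/2}v+(1-1/F)^{1/2}e,\qquad m=2F^{-1/2}w,\qquad u=2v-m,\qquad U=\frac{um^*}{\|m\|^2}.$$

Then $u\perp m$, so $U^2=0$ and $H=\beta(I+U)$. Furthermore $(I+U)m=2v$, $4/\|m\|^2=F$, and $\|u\|^2/\|m\|^2=F-1$. By (3.1),

$$\operatorname{tr}(Z-\Gamma)=(F-1)\,w^*\Gamma w\le g+(F-1)\lambda_v=g+x\tau .$$

Therefore $R^p\ge\omega_p\,xD\,(1+g/\tau+x)^{1-p}$. The choice $x=1$ gives the first bound, and $x=1/(p-2)$ gives the limit. ∎

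*Proof of Theorem* 5.1. By Remark 4.3(a) we may take $\Gamma=I$ and let $v$ range over a ball. Every limit pair bounds the maximal AMSE from below by a fixed multiple of $\mu x^2+z$. Here $x=\|B\|$, $z=\operatorname{tr}Z/d$, and $\mu>0$ depends only on $c$, $r$, and the problem. For $U=sI$ this bound is exact and equals

$$\frac{4\mu}{(1+s)^2}+\frac1{1-s^2}. \tag{6.2}$$

Let $s\in(0,1)$ be the solution of $4\mu=s(1+s)/(1-s)^2$. Apply Lemma 7.1 to the pairs $(e_i,se_i)$, where $e_1,\dots,e_d$ are the coordinate vectors. It gives a limit pair with

$$(1-sx)\operatorname{tr}Z^{-1}\le\operatorname{tr}\big(Z^{-1}(I-sB)\big)\le d(1-s)^2 .$$

Since $\operatorname{tr}Z^{-1}\ge d/z$, it follows that $z\ge(1-sx)/(1-s)^2$. This also holds trivially when $sx\ge1$.

By the choice of $s$, the parabola $\mu x^2+(1-sx)/(1-s)^2$ has its minimum at $x=2/(1+s)$, where it equals (6.2). So $U=sI$ is minimax, and $1+\delta=\beta/(1-s)$. Optimizing $c$ as well leads to $s=1/p$, as in section 4. ∎

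*Proof of Theorem* 5.2. Choose orthonormal coordinates with $\Gamma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and normalize $\operatorname{tr}\Gamma=1$. Since $Evv^*$ is a multiple of $\Gamma$, the $p$th power of the advantage of a constant gain with its best $c$ is

$$\frac{4\omega_p}{\operatorname{tr}(B\Gamma B^*)\,(\operatorname{tr}Z)^{p-1}} . \tag{6.3}$$

(a) Write $U=p^{-1}I+Q$ and $\rho=p/(p+1)$, and put

$$t_1=\operatorname{tr}Q\Gamma,\qquad t_2=\operatorname{tr}Q\Gamma Q^*,\qquad t_3=\operatorname{tr}Q^2\Gamma .$$

Expanding (3.1) up to terms $O(\|Q\|^3)$ gives

$$\frac{\operatorname{tr}B\Gamma B^*}{4\rho^2}=1-2\rho t_1+\rho^2(t_2+2t_3),$$

$$(1-p^{-2})\operatorname{tr}Z=1+\frac{2\rho t_1}{p-1}+\frac{\rho^2\big((p^2+1)t_2+2t_3\big)}{(p-1)^2}.$$

In the logarithm of the denominator of (6.3) the linear terms cancel. The quadratic term is $p\rho^2/(p-1)$ times

$$\begin{aligned}(p+1)t_2+2t_3-2t_1^2={}&(p+3)\sum_i\lambda_iQ_{ii}^2-2\Big(\sum_i\lambda_iQ_{ii}\Big)^2\\&+\sum_{i<j}\Big((p+1)(\lambda_jQ_{ij}^2+\lambda_iQ_{ji}^2)+2(\lambda_i+\lambda_j)Q_{ij}Q_{ji}\Big).\end{aligned}$$

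The first line is positive definite in the diagonal entries, by Jensen's inequality. The term indexed by $(i,j)$ is positive definite if $(\lambda_i+\lambda_j)/\sqrt{\lambda_i\lambda_j}<p+1$, and it is indefinite if the reverse strict inequality holds. The largest of these ratios is $\chi+1/\chi$.

(b) For the lower bound, pair each $i\le d/2$ with $j=d+1-i$. On the corresponding coordinate plane put

$$U=\begin{pmatrix}1&1/k\\-k&-1\end{pmatrix},\qquad k=(\lambda_j/\lambda_i)^{1/4}.$$

If $d$ is odd, put $U=0$ on the remaining axis. Then $U^2=0$ and $B=2(I-U)$. The plane contributes $8\sqrt{\lambda_i\lambda_j}+16\lambda_j\le24\sqrt{\lambda_i\lambda_j}$ to $\operatorname{tr}B\Gamma B^*$. It contributes $2(\lambda_i+\lambda_j)+2\sqrt{\lambda_i\lambda_j}\le3(\lambda_i+\lambda_j)$ to $\operatorname{tr}Z$. Hence $\operatorname{tr}B\Gamma B^*\le12/\iota$ and $\operatorname{tr}Z\le3$, and (6.3) gives the lower bound.

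For the upper bound, let $\sigma_1\le\dots\le\sigma_d$ be the singular values of $B$. The trace of a product of two positive semidefinite matrices is at least the sum of the products of their oppositely ordered eigenvalues [10, Chapter 9]. Together with the Cauchy–Schwarz inequality, this gives

$$\operatorname{tr}(B\Gamma B^*)\,\operatorname{tr}\big(B^{-1}\Gamma(B^{-1})^*\big)\ge\sum_i\lambda_i\sigma_i^2\,\sum_i\lambda_{d+1-i}\sigma_i^{-2}\ge\iota^{-2}.$$

Since $B^{-1}=(I+U)/2$, the second trace is at most $\operatorname{tr}(\Gamma+U\Gamma U^*)/2\le\operatorname{tr}Z/2$. As $\operatorname{tr}Z\ge1$, the denominator of (6.3) is at least $2\iota^{-2}$.

Finally, all eigenvalues of $B$ have modulus greater than one. For $d=2$ this yields $\operatorname{tr}B\Gamma B^*\ge2|\det B|\sqrt{\lambda_1\lambda_2}\ge1/\iota$. ∎

## 7. Appendix: An information inequality for gain sequences.

The following lemma concerns only the deterministic matrices $B_n$ and $Z_n$. For constant gains, part (a) is the classical bound of Wei [17].

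LEMMA 7.1. *Let $(H_n)$ be admissible.*

(a) *Every limit pair satisfies $Z\ge\Gamma$.*

(b) *For any pairs of vectors $(x_1,v_1),\dots,(x_l,v_l)$ in $\mathbb R^d$ there is a limit pair with*

$$\sum_{i=1}^lx_i^*Z^{-1}(x_i-Bv_i)\le\sum_{i=1}^l(x_i-v_i)^*\Gamma^{-1}(x_i-v_i).$$

*Proof.* Fix arbitrary $x,v\in\mathbb R^d$. Put $V_n=n^{-\beta}Z_n$ and $h_n=n^{-\kappa}B_nv$, and define the block matrices

$$T_n=\big(I-n^{-1}H_n,\ \ n^{-1}H_n\big),\qquad G_n=\operatorname{diag}\big(V_n,\ \beta^{-1}n^{1-\beta}\Gamma\big).$$

By the definitions of $B_n$ and $Z_n$, for every $\theta\in\mathbb R^d$,

$$V_{n+1}=T_nG_nT_n^*,\qquad \theta-h_{n+1}=T_n\begin{pmatrix}\theta-h_n\\ \theta-n^{-\kappa}v\end{pmatrix}.$$

The two blocks of $T_n$ add up to $I$, so $T_n$ has rank $d$. As $V_1=\Gamma/\beta$, all $V_n$ are positive definite. The matrix $G_n^{1/2}T_n^*V_{n+1}^{-1}T_nG_n^{1/2}$ is an orthogonal projection, and hence $T_n^*V_{n+1}^{-1}T_n\le G_n^{-1}$. For $I_n(\theta)=(\theta-h_n)^*V_n^{-1}(\theta-h_n)$, this yields

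$$I_{n+1}(\theta)\le I_n(\theta)+\beta n^{\beta-1}(\theta-n^{-\kappa}v)^*\Gamma^{-1}(\theta-n^{-\kappa}v). \tag{7.1}$$

Taking $v=0$ and summing over $n$ gives $Z_n^{-1}\le(1+o(1))\Gamma^{-1}$. This proves (a) and shows that $(Z_n^{-1})$ is bounded.

Now put $F_n=I_n(n^{-\kappa}x)=(x-B_nv)^*Z_n^{-1}(x-B_nv)$, and apply (7.1) with

$$\theta=(n+1)^{-\kappa}x=n^{-\kappa}\big(1-\kappa/n+O(n^{-2})\big)x .$$

Since $B_n$ and $Z_n^{-1}$ are bounded and $2\kappa=\beta$, we get

$$F_{n+1}\le F_n-\frac\beta n\Big(x^*Z_n^{-1}(x-B_nv)-(x-v)^*\Gamma^{-1}(x-v)\Big)+O(n^{-2}).$$

Add these inequalities for the pairs $(x_i,v_i)$. The $F_n$ are nonnegative and $\sum1/n$ diverges, so the sum of the brackets has lower limit at most zero. Choose a subsequence realizing this lower limit, and then a further subsequence along which $(B_n,Z_n)$ converges. Its limit satisfies (b). ∎
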